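# LAGRANGE MULTIPLIERS ON LIMIT CONSTRAINTS FOR THE ABSTRACT CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

This paper concerns the program

(P) minimize $f(x)$, subject to $g(x)\in -S$,

with $f$ extended convex, $g$ $S$-convex, $S$ a closed convex cone in a locally convex space, and finite optimal value. The multiplier theorem of Borwein and Wolkowicz dualizes a compact set of scalar nonequality constraints and keeps the others as a remainder. We close the set of nonnegative multiples of the scalar constraints under pointwise limits, allowing infinite values, and prove that no remainder is then needed. A multiplier always exists as a Radon measure on these limit constraints, and only those which vanish on the whole feasible set are kept. In $n$ variables, $n$ limit constraints suffice and nothing is kept. If the constraints are polynomials of degree at most $d$ in an index ranging over a polytope in $R^m$, the limits can be taken along analytic arcs; for fixed $m$, the order required in the worst case grows like $d^m$.

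*Key words:* Cone-convex, Lagrange Multipliers, Constraint Qualification, Limit Constraints, Radon Measure, Semi-infinite Programs.

## 1. Introduction

Our subject is the abstract convex program

$$\text{(P)}\qquad \mu_0=\inf\{f(x): g(x)\in -S\}.$$

Here $X$ and $Y$ are real locally convex spaces, $f:X\to R\cup\{\infty\}$ is convex, $S\subset Y$ is a closed convex cone and $g:X\to Y$ is $S$-convex. A generating set $\mathcal P$ for the dual cone $S^+$ turns the constraint into the system $qg(x)\le0$, $q\in\mathcal P$. Write $\mathcal P^=$ for the constraints which vanish on the feasible set and $\mathcal P^<$ for the others.

For finite $\mathcal P$, the BBZ conditions of Ben-Israel, Ben-Tal and Zlobec [3] attach multipliers to all of $\mathcal P^<$ and keep only $\mathcal P^=$. For infinite $\mathcal P$, Borwein and Wolkowicz [7, Theorem 4.1] choose a compact $Q\subset\mathcal P^<$ and a remainder $\mathcal R\supset\mathcal P^<\setminus Q$. Under mild further assumptions they find $\bar q\in\overline{\operatorname{cone}}\,Q$ with

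$$\mu_0=\inf\{f(x)+\bar qg(x): qg(x)\le0\text{ for all }q\in\mathcal R\cup\mathcal P^=\}.\tag{1.1}$$

The remainder can be the whole difficulty. In Example 5.1 it determines the feasible set for every choice of $Q$.

Other exact results take one of four routes.

(i) Facial reduction [6] assumes a finite-dimensional range and uses multipliers which need not lie in $S^+$. See Scott [20] for a recent order-theoretic treatment of faces and separation.

(ii) Limiting Lagrangians [5] and sequential conditions [8, 13, 21] replace the multiplier by a sequence or net of approximate ones.

(iii) Uniform strict feasibility is assumed. This gives the reduction to $n$ constraints for compactly indexed programs in $R^n$ [4, 17]. It also gives the strong duality theorem of Hantoute, Kruger and López [12], whose Lagrangian contains a series of constraints and their upper limit.

(iv) Smooth dependence on the index is assumed, as in the work of Kostyukova and Tchemisova on immobility orders [16].

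We obtain one exact, nonnegative multiplier assuming only that $\mu_0$ is finite. Adjoining limits of constraints is an idea of Correa, Hantoute and López [10], also used in [12]. Here each constraint may be *rescaled* before the limit is taken. We prove that the BBZ conditions hold for the enlarged system, with no compact set to choose and no remainder. The price is that a limit constraint may be discontinuous or take infinite values. Some enlargement of $S^+$ is unavoidable, by Example 5.1.

Section 2 introduces the limit constraints and proves three lemmas. Section 3 recalls the multiplier theorem under Slater's condition and derives approximate multipliers from it.

Section 4 contains the main result, Theorem 4.1, and shows that it implies (1.1). Theorem 4.2 gives an exact Lagrangian with $n$ terms in $n$ variables, with no regularity in the index. Theorem 4.3 makes these terms explicit for polynomial dependence on an index in a polytope, and bounds their order.

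Section 5 shows that finite sums, and even $\sigma$-finite measures, do not suffice in general. It also shows that the number $n$ is sharp, and that the order bound is sharp up to a factor depending on the dimension of the index.

## 2. Preliminaries

Throughout, $\mu_0$ is finite, $Y^*$ has the $w^*$-topology, and $\mathcal P\subset Y^*$ is a nonempty set with $S=\{y: qy\ge0\text{ for all }q\in\mathcal P\}$. Put $D=\operatorname{dom}f$, and let $g_q$ be the restriction of the convex function $qg$ to $D$. For $A\subset\mathcal P$ set

$$F^A=\{x\in D: g_q(x)\le0\text{ for all }q\in A\},\qquad F=F^{\mathcal P}.$$

Let $\mathcal P^==\{q\in\mathcal P: g_q=0\text{ on }F\}$ and $\mathcal P^<=\mathcal P\setminus\mathcal P^=$. Thus feasibility includes membership of $D$. In [7], $D$ is assumed to contain $g^{-1}(-S)$, and then the two conventions agree.

If $z$ is the barycentre of $y_1,\dots,y_k\in F$, convexity gives

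$$\sum_{i=1}^k|g_q(y_i)|\le k\,|g_q(z)|\quad\text{for all }q\in\mathcal P.\tag{2.1}$$

The set of *limit constraints* is

$$\mathcal L=\text{the closure of }\{\lambda g_q:\lambda\ge0,\ q\in\mathcal P\}\text{ in }[-\infty,\infty]^D,$$

with the product topology. No sums of constraints are formed in this definition. The space $\mathcal L$ is compact and invariant under multiplication by positive numbers.

We agree that a sum containing $+\infty$ equals $+\infty$. Then every $\phi\in\mathcal L$ satisfies the convexity inequality, and $\phi\le0$ on $F$. Define

$$\mathcal L^==\{\phi\in\mathcal L:\phi=0\text{ on }F\},\qquad \mathcal L^<=\mathcal L\setminus\mathcal L^=,$$

$$\Omega=\{x\in D:\phi(x)\le0\text{ for all }\phi\in\mathcal L^=\}.$$

The space $\mathcal L^<$ is locally compact, and $\Omega$ is a convex set containing $F$.

**Lemma 2.1.** *For $x\in D$ the following are equivalent:*

(a) $x\in\Omega$;

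(b) *there are $z\in F$ and $c>0$ with $g_q(x)\le c|g_q(z)|$ for all $q\in\mathcal P$;*

(c) *there are $z\in F$ and $c>0$ with $|\phi(x)|\le c|\phi(z)|$ for all $\phi\in\mathcal L$;*

(d) *$\phi(x)=0$ for all $\phi\in\mathcal L^=$.*

*Moreover, $\Omega\subset\operatorname{aff}F$.*

**Proof.** Suppose that (b) fails. Take $\varepsilon>0$ and $y_1,\dots,y_k\in F$, with barycentre $z$. Some $q$ satisfies $g_q(x)>(k/\varepsilon)|g_q(z)|$. By (2.1), the function $\phi=g_q/g_q(x)$ has $\phi(x)=1$ and $|\phi(y_i)|\le\varepsilon$ for all $i$. Compactness of $\mathcal L$ now gives $\phi\in\mathcal L^=$ with $\phi(x)=1$. Hence (a) implies (b).

If (b) holds, then $y=(x+cz)/(1+c)$ lies in $F$, so $x\in\operatorname{aff}F$. Also

$$(1+c)g_q(y)\le g_q(x)+cg_q(z)\le g_q(x).$$

Together with (b) and (2.1), this gives $|g_q(x)|\le2(1+c)|g_q((y+z)/2)|$. The inequality passes to multiples and limits, which proves (c). Clearly (c) implies (d), and (d) implies (a). ∎

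By (c), $\Omega$ consists of the points of $D$ mapped by $g$ into the span of the face of $S$ generated by $-g(F)$. That face is the one used in [6].

For $a\in F$, the *binding* limit constraints are $\mathcal L^<(a)=\{\phi\in\mathcal L^<:\phi(a)=0\}$. If $u$ is $f$ or a binding limit constraint and $x\in D$, we write

$$\nabla u(a;x-a)=\lim_{s\downarrow0}\frac{u(a+s(x-a))-u(a)}s .$$

The quotient is nonincreasing as $s\downarrow0$.

A *Radon measure* is a nonnegative Borel measure which is locally finite and inner regular with respect to compact sets.

**Lemma 2.2.** *Let $(U_y)$ be an open cover of a compact space $K$, indexed by a well-ordered set, and put $L_y=U_y\setminus\bigcup_{y'<y}U_{y'}$. Then $\rho(K)=\sum_y\rho(L_y)$ for every Radon measure $\rho$ on $K$.*

**Proof.** We show by transfinite induction that $\rho(\bigcup_{y\in A}U_y)=\sum_{y\in A}\rho(L_y)$ for every initial segment $A$. The successor step is additivity. At a limit step, each compact subset of the union lies in the union over a shorter segment, so inner regularity applies. ∎

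The last lemma is needed only for Theorem 4.3. Let $T\subset R^m$ be a polytope, and let $m,d\ge1$. An *arc* is a real-analytic map $\gamma$, defined near $0$, with $\gamma(s)\in T$ for small $s\ge0$. For a polynomial $p$ and a real number $r$, the limit

$$\ell_{\gamma,r}(p)=\lim_{s\downarrow0}s^{-r}p(\gamma(s))$$

exists in $[-\infty,\infty]$. We call $r$ its *order*. Put

$$\beta=\binom{m+1}2\,d\,(2d+1)^{m-1}.$$

The proof below uses the critical point method of real algebraic geometry [1]; compare the quantitative curve selection lemma of [2]. We also use the two-homogeneous Bézout theorem [19]: a system of $e+2$ polynomial equations on $\mathbb C^e\times\mathbb C^2$, of bidegrees at most $(a_i,b_i)$, has no more isolated solutions than the coefficient of $A^eB^2$ in $\prod_i(a_iA+b_iB)$.

**Lemma 2.3.** *Let $V\ne\{0\}$ be a linear space of polynomial functions on $T$ of degree at most $d$. Let $K\subset V^*$ be the closure of the set of normalized nonzero evaluations $\delta_t/\|\delta_t\|$, $t\in T$. Then every $\ell\in K$ is a positive multiple of $\ell_{\gamma,k}|_V$ for some arc $\gamma$ and some integer $0\le k\le\beta$.*

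**Proof.** Choose a basis $p_0,p_1,\dots$ of $V$ with $\ell(p_0)=1$ and $\ell(p_i)=0$ for $i\ge1$. Put $\sigma=\sum_{i\ge1}p_i^2$. By the definition of $K$, the infimum of $\sigma/p_0^2$ on $T_+=\{t\in T:p_0(t)>0\}$ is zero.

Let $E=2d+1$. Choose a real form of degree $E$ whose restriction to the complexified direction space of each positive-dimensional face of $T$ has no nonzero critical point. A generic form will do: for each face, failure is an algebraic condition, and it does not hold for a sum of $E$th powers of coordinates on that space. Add a constant to obtain a polynomial $\rho$ which is positive on $T$.

For $\varepsilon>0$, the minimum

$$v(\varepsilon)=\min_{T_+}\frac{\sigma+\varepsilon\rho}{p_0^2}$$

is attained, since the quotient tends to infinity as $p_0\to0$. Moreover $v(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Choose a minimizer $t(\varepsilon)$ semialgebraically. For small $\varepsilon$ it stays in the relative interior of one face, and the bounded functions $t$ and $v$ have convergent Puiseux expansions. Put $\varepsilon=s^M$, with $M$ the least positive integer for which both become power series in $s$.

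Let $\gamma(s)=t(s^M)$, and let $k$ be the order of vanishing of $p_0(\gamma(s))$. Since $\sigma/p_0^2\to0$ along $\gamma$, we have $p_i(\gamma(s))=o(s^k)$ for $i\ge1$. Thus $\ell_{\gamma,k}|_V$ is a positive multiple of $\ell$.

It remains to bound $k$, and we may suppose $k>0$. Then $\gamma$ is nonconstant, so the face has dimension $e\ge1$. In affine coordinates $\tau$ on the face, the curve $\zeta(s)=(\tau(s),s^M,v(s^M))$ satisfies

$$\Psi=0,\quad\nabla_\tau\Psi=0,\qquad\text{where }\Psi(\tau,\varepsilon,v)=\sigma+\varepsilon\rho-vp_0^2.\tag{2.2}$$

By analyticity it does so for small complex $s$ as well.

Let $Z$ be the set of complex solutions of (2.2) with $\varepsilon p_0\ne0$. For fixed $\varepsilon$, the coordinate $v$ is a critical value of the rational function $(\sigma+\varepsilon\rho)/p_0^2$, and there are finitely many of these. For fixed $\varepsilon\ne0$ and $v$, the leading forms of the equations $\nabla_\tau\Psi=0$ come from $\rho$ and have no common nonzero root. These equations therefore have finitely many solutions. Hence $\dim Z\le1$.

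It follows that $Z\cap\{p_0=c\}$ is finite for all but finitely many $c$. Its points are then isolated solutions of (2.2) together with $p_0=c$. Their number is at most the coefficient of $A^eB^2$ in $dA(EA+B)^{e+1}$, which is

$$d\binom{e+1}2E^{e-1}\le\beta.$$

Finally, $\zeta$ is injective near $0$. Indeed, $\zeta(s')=\zeta(s)$ forces $s'=\omega s$ with $\omega^M=1$. For $\omega\ne1$, minimality of $M$ shows that $\zeta(\omega s)-\zeta(s)$ is not identically zero, so it has no small nonzero root. For small $c\ne0$, the equation $p_0(\gamma(s))=c$ has $k$ distinct small roots, and these give $k$ distinct points of $Z\cap\{p_0=c\}$. Thus $k\le\beta$. ∎

## 3. Multipliers with constraint qualification

We need the following classical form of the multiplier theorem (compare [11]).

**Theorem 3.1.** *Let $C$ be a nonempty convex set, $V$ a finite-dimensional space, and $K\subset V^*$ nonempty and compact. Let $H:C\to V$ be such that $\ell H$ is convex for each $\ell\in K$. Call $x\in C$ a Slater point if $\ell H(x)<0$ for all $\ell\in K$.*

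(a) *If there is no Slater point, then $\ell H\ge0$ on $C$ for some $\ell\in\operatorname{conv}K$.*

(b) *If Slater points exist, and a convex function $u:C\to R$ is at least $\mu$ at all of them, then $u+\ell H\ge\mu$ on $C$ for some finite nonnegative combination $\ell$ of elements of $K$.*

**Proof.** (a) The continuous functions on $K$ which strictly majorize $\ell\mapsto\ell H(x)$ for some $x\in C$ form an open convex set missing $0$. Separation gives a probability measure on $K$, and its barycentre is the required functional.

(b) Apply (a) with $u-\mu$ adjoined as another constraint. Evaluation at a Slater point shows that its coefficient is positive. Divide by that coefficient. ∎

Put

$$N=\min\{\dim D,\ \dim\operatorname{span}\{g_q:q\in\mathcal P\}\},$$

which may be infinite. The next lemma is a variant of the limiting Lagrangian, and the use of Helly's theorem follows Borwein [5].

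**Lemma 3.1.** *Let $B\subset D$ be a finite set meeting $F$, and let $\varepsilon>0$. There are finitely many $q_i\in\mathcal P$ and $\lambda_i\ge0$, at most $N$ in number, such that*

$$f(x)+\sum_i\lambda_ig_{q_i}(x)\ge\mu_0-\varepsilon\quad\text{for all }x\in B.$$

**Proof.** For a convex $u:D\to R$ and $x\in\operatorname{conv}B$, put

$$\tilde u(x)=\min\Big\{\sum_{b\in B}\theta_bu(b):\theta\ge0,\ \sum\theta_b=1,\ \sum\theta_bb=x\Big\}.$$

This function is polyhedral, hence continuous on $\operatorname{conv}B$. It majorizes $u$ and agrees with $u$ on $B$.

The compact convex sets $\{\tilde f\le\mu_0-\varepsilon\}$ and $\{\tilde g_q\le0\}$, $q\in\mathcal P$, have empty intersection. Those of the second kind all contain $B\cap F$. By Helly's theorem there are at most $\dim\operatorname{conv}B$ indices $q_i$ such that $\tilde f>\mu_0-\varepsilon$ wherever all $\tilde g_{q_i}\le0$. If there are no such indices, the empty sum works.

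Otherwise, by compactness, the same inequality holds wherever all $\tilde g_{q_i}\le\delta$, for some $\delta>0$. Theorem 3.1(b), applied to the constraints $\tilde g_{q_i}-\delta$, gives the multipliers. Carathéodory's theorem for cones, in the span of the $g_q$, gives the second bound on their number. ∎

Direct the pairs $j=(B,\varepsilon)$ by increasing $B$ and decreasing $\varepsilon$, and fix an ultrafilter $\mathcal U$ containing all tails. With $\lambda_i^j$ and $q_i^j$ taken from Lemma 3.1, write $\psi_i^j=\lambda_i^jg_{q_i^j}$. Then

$$f(x)+\lim_{\mathcal U}\sum_i\psi_i^j(x)\ge\mu_0\quad\text{for all }x\in D.\tag{3.1}$$

Every term is nonpositive on $F$, so

$$\lim_{\mathcal U}\sum_i|\psi_i^j(z)|\le f(z)-\mu_0\quad\text{for all }z\in F.\tag{3.2}$$

## 4. Multipliers without constraint qualification

Call a Radon measure $\nu$ on $\mathcal L^<$ *admissible* if $\phi\mapsto\phi(x)$ is $\nu$-integrable for every $x\in\Omega$. It then defines a convex function

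$$G_\nu(x)=\int\phi(x)\,d\nu(\phi)\quad(x\in\Omega),\qquad G_\nu(x)=\infty\quad(x\notin\Omega).$$

In the proof below we normalize constraints at a reference point, as in Martin's boundary construction [18]. No single reference point need suffice. We therefore join the measures belonging to different points, by a localization device of the kind used for conical measures [9, 14].

**Theorem 4.1.** *Suppose that $\mu_0$ is finite. There is an admissible measure $\nu$ such that*

$$\mu_0=\inf\Big\{f(x)+\int_{\mathcal L^<}\phi(x)\,d\nu(\phi):x\in\Omega\Big\}.\tag{4.1}$$

*For $a\in F$, statements* (i), (ii), (iii)(a) *and* (iii)(b) *below are equivalent:*

(i) *$a$ solves* (P);

(ii) *some admissible $\nu$ concentrated on $\mathcal L^<(a)$ satisfies $f(a)=\inf_\Omega(f+G_\nu)$;*

(iii) (a) *some admissible $\nu$ concentrated on $\mathcal L^<(a)$ satisfies*

$$\nabla f(a;x-a)+\int\nabla\phi(a;x-a)\,d\nu(\phi)\ge0\quad\text{for all }x\in\Omega;$$

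(b) *there is no $x\in\Omega$ with*

$$\nabla f(a;x-a)<0,\qquad\nabla\phi(a;x-a)\le0\quad\text{for all }\phi\in\mathcal L^<(a).$$

*If $f$ is continuous at $a$, they are also equivalent to*

(iv) *$0\in\partial f(a)+\partial G_\nu(a)$ for some admissible $\nu$ concentrated on $\mathcal L^<(a)$.*

**Proof.** *Step 1: a measure for each feasible point.* For $z\in F$, let $K_z=\{\phi\in\mathcal L:\phi(z)=-1\}$. This is a compact, possibly empty, subset of $\mathcal L^<$. By (3.2) and the Riesz theorem, the formula

$$\int u\,dm_z=\lim_{\mathcal U}\sum_{i:\ \psi_i^j(z)<0}|\psi_i^j(z)|\;u\!\left(\frac{\psi_i^j}{|\psi_i^j(z)|}\right),\qquad u\in C(K_z),\tag{4.2}$$

defines a finite Radon measure $m_z$ on $K_z$.

For $y\in F$, take $u(\phi)=\min\{|\phi(y)|,k\}$ and let $k\to\infty$. By (3.2),

$$\int|\phi(y)|\,dm_z\le f(y)-\mu_0.\tag{4.3}$$

In particular, $\phi(y)$ is finite $m_z$-almost everywhere.

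*Step 2: change of reference point.* For $y,z\in F$, put

$$K_{z,y}=\{\phi\in K_z:-\infty<\phi(y)<0\}.$$

This set is open in $K_z$, and $\phi\mapsto\phi/|\phi(y)|$ maps it homeomorphically onto $K_{y,z}$. We claim that

$$\int_{K_{y,z}}u\,dm_y=\int_{K_{z,y}}|\phi(y)|\;u\!\left(\frac{\phi}{|\phi(y)|}\right)dm_z(\phi)\tag{4.4}$$

for every nonnegative Borel function $u$.

If $u$ is continuous with compact support in $K_{y,z}$, both integrands extend continuously by zero, and (4.2) applies to each side. Only the $\psi_i^j$ which are negative at both $y$ and $z$ contribute, and each contributes equally to the two sides. The general case follows from uniqueness in the Riesz theorem, since both sides define finite Radon measures by (4.3).

*Step 3: joining the measures.* Well-order $F$, and for $y\in F$ put

$$L_y=\{\phi\in\mathcal L:\phi(y)\ne0,\ \phi(y')=0\text{ for all }y'<y\}.$$

These Borel sets partition $\mathcal L^<$ and are invariant under positive scaling. Define

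$$\nu(A)=\sum_{y\in F}m_y(A\cap K_y\cap L_y).$$

As a sum of inner regular Borel measures, $\nu$ is an inner regular Borel measure.

Fix $x\in\Omega$, and take $z$ and $c$ from Lemma 2.1(c). Let $u(\phi)$ be either the positive or the negative part of $\phi(x)$. This function is positively homogeneous, vanishes where $\phi(z)=0$, and is bounded and continuous on $K_z$. For every $y\in F$,

$$\int_{K_y\cap L_y}u\,dm_y=\int_{K_{y,z}\cap L_y}u\,dm_y=\int_{K_{z,y}\cap L_y}u\,dm_z=\int_{K_z\cap L_y}u\,dm_z.$$

The first equality holds because $u=0$ where $\phi(z)=0$, while $\{\phi(z)=-\infty\}$ is $m_y$-null. The second is (4.4) applied to $u1_{L_y}$. The third holds because $\phi(y)\ne0$ on $L_y$, while $\{\phi(y)=-\infty\}$ is $m_z$-null.

Sum over $y$, and apply Lemma 2.2 to the measure $u\,dm_z$ and the open sets $\{\phi\in K_z:\phi(y)\ne0\}$. We obtain

$$\int u\,d\nu=\int u\,dm_z<\infty.$$

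Thus $\phi(x)$ is $\nu$-integrable. In particular, the open sets $\{\phi:\phi(y)<-\delta\}$, with $y\in F$ and $\delta>0$, have finite measure. They cover $\mathcal L^<$, so $\nu$ is Radon and admissible.

Since $\psi_i^j(x)=0$ whenever $\psi_i^j(z)=0$, formulas (4.2) and (3.1) give

$$G_\nu(x)=\int\phi(x)\,dm_z=\lim_{\mathcal U}\sum_i\psi_i^j(x)\ge\mu_0-f(x).$$

On the other hand, $G_\nu\le0$ on $F\subset\Omega$. This proves (4.1).

*Step 4: the optimality criteria.*

(i) ⇒ (ii): By (4.1), $G_\nu(a)\ge0$. Since $\phi(a)\le0$ for every $\phi$, the measure is concentrated on $\mathcal L^<(a)$.

(ii) ⇒ (iii)(a): For $x\in\Omega$ and $0<s\le1$,

$$\frac{f(a+s(x-a))-f(a)}s+\int\frac{\phi(a+s(x-a))}s\,d\nu\ge0.$$

The integrands are bounded above by the integrable function $\phi(x)$ and are nonincreasing as $s\downarrow0$. Apply monotone convergence.

(iii)(a) ⇒ (iii)(b): A solution of the system would make the sum in (a) negative.

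(iii)(b) ⇒ (i): Any $x\in F$ with $f(x)<f(a)$ solves the system, because $\nabla\phi(a;x-a)\le\phi(x)\le0$ for binding $\phi$.

(ii) ⇔ (iv): In both statements $G_\nu(a)=0$. Continuity of $f$ at $a$ gives $\partial(f+G_\nu)(a)=\partial f(a)+\partial G_\nu(a)$, by the Moreau–Rockafellar sum rule. ∎

When $\mathcal P$ is finite, $\mathcal L$ consists of the functions $\lambda g_q$ with $0\le\lambda\le\infty$, where $\infty\cdot0=0$. Then $\Omega=F^{\mathcal P^=}$, and (4.1) is the Lagrangian form of the BBZ conditions. The next corollary recovers (1.1), for all $Q$ from the same $\nu$.

**Corollary 4.1.** *Let $Q\subset\mathcal P^<$ be compact. Then $F^{\mathcal P\setminus Q}\subset\Omega$, and the measure in (4.1) yields a finite Radon measure $\eta$ on $Q$ with*

$$f(x)+\int_Qg_q(x)\,d\eta(q)\ge f(x)+G_\nu(x)\ge\mu_0\quad\text{for all }x\in F^{\mathcal P\setminus Q}.$$

*If $\overline{\operatorname{conv}}\,Q$ is compact, as under the assumptions of [7], then (1.1) holds with $\bar q=\int q\,d\eta$.*

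**Proof.** By compactness and averaging, as in [7, Lemma 2.2], some $z\in F$ has $\max_Qg_q(z)<0$. Every $x\in F^{\mathcal P\setminus Q}$ satisfies Lemma 2.1(b) with this $z$.

The set $K=\{g_q/|g_q(z)|:q\in Q\}$ is compact in $R^D$. Let $A$ be the Borel set of those $\phi$ with $-\infty<\phi(z)<0$ and $\phi/|\phi(z)|\in K$. A limit of multiples of constraints in $Q$ which is finite at $z$ either lies in $A$ or is zero. A limit of multiples of the other constraints is nonpositive on $F^{\mathcal P\setminus Q}$. Since $\phi(z)$ is finite almost everywhere,

$$G_\nu(x)\le\int_A\phi(x)\,d\nu\quad\text{for }x\in F^{\mathcal P\setminus Q}.$$

Push the finite measure $|\phi(z)|\,d\nu$ forward from $A$ to $K$ by normalization. Lift it to $Q$ along the continuous surjection $Q\to K$, and divide by $|g_q(z)|$. This gives $\eta$. For the last assertion, $\bar q\in\overline{\operatorname{cone}}\,Q$, and $\bar qg\le0$ on $F$. ∎

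For affine or quadratic constraints, and more generally for bounded degree, the set $\Omega$ retains nothing of $F$ except its affine hull.

**Corollary 4.2.** *Suppose that for some $k$ every $qg$, $q\in\mathcal P$, is a polynomial of degree at most $k$ on each line. Then $\Omega=D\cap\operatorname{aff}F$. In particular, if $\operatorname{aff}F=X$, the infimum in (4.1) is over all of $\operatorname{dom}f$.*

**Proof.** One inclusion is in Lemma 2.1. A point $x\in(D\cap\operatorname{aff}F)\setminus F$ lies on a line meeting $F$ in a nondegenerate segment. Interpolation at $k+1$ points $y_i$ of that segment gives $g_q(x)=\sum_ic_ig_q(y_i)$, with coefficients independent of $q$. Now apply (2.1) and Lemma 2.1. ∎

**Remark 4.1.** Theorem 4.1 can be read as unconditional strong duality. Give an integral the value $+\infty$ whenever its positive part diverges. Then

$$\mu_0=\max_\nu\ \inf_{x\in D}\Big\{f(x)+\int_{\mathcal L}\phi(x)\,d\nu\Big\},$$

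where $\nu$ ranges over all nonnegative Borel measures on $\mathcal L$. Weak duality holds because $\phi\le0$ on $F$. For attainment, add counting measure on $\mathcal L^=$ to the measure in (4.1). By Lemma 2.1 and scaling invariance, this contributes $0$ on $\Omega$ and $+\infty$ off $\Omega$.

When $N$ is finite, equality and nonequality constraints together need only $N$ terms.

**Theorem 4.2.** *Suppose that $\mu_0$ and $N$ are finite. There are $\phi_1,\dots,\phi_N\in\mathcal L$ such that*

$$\mu_0=\inf_{x\in D}\{f(x)+\phi_1(x)+\dots+\phi_N(x)\},\tag{4.5}$$

*where a sum containing $+\infty$ equals $+\infty$. Each $\phi_i$ is finite on $F$ and vanishes at every solution of* (P).

**Proof.** Add zero terms so that each sum in (3.1) has $N$ terms, and put $\phi_i=\lim_{\mathcal U}\psi_i^j$ in the compact space $\mathcal L$. Addition is continuous on $[-\infty,\infty)^N$. Hence, unless some $\phi_i(x)$ is $+\infty$, (3.1) gives $f(x)+\sum_i\phi_i(x)\ge\mu_0$. In the excluded case this inequality is trivial. The remaining assertions follow because each $\phi_i\le0$ on $F$. ∎

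This has a consequence which mentions no limit constraints. The set $\mathcal R\cup\mathcal P^=$ in (1.1) can be replaced by an arbitrarily small neighbourhood of at most $N$ points.

**Corollary 4.3.** *Suppose also that $\mathcal P$ is compact. There are $q_1,\dots,q_N\in\mathcal P$ and $\lambda_i\ge0$ such that*

$$\mu_0=\inf\Big\{f(x)+\sum_{i:\ q_i\in\mathcal P^<}\lambda_ig_{q_i}(x):x\in F^U\Big\}$$

*for every neighbourhood $U$ in $\mathcal P$ of $\{q_1,\dots,q_N\}\cap\mathcal P^=$.*

**Proof.** Put $q_i=\lim_{\mathcal U}q_i^j$. If $q_i\in\mathcal P^<$, choose $z\in F$ with $g_{q_i}(z)<0$. Since $\phi_i(z)$ is finite, so is $\lambda_i=\lim_{\mathcal U}\lambda_i^j$, and $\phi_i=\lambda_ig_{q_i}$. If $q_i\in\mathcal P^=$, then $\phi_i\le0$ on $F^U$. Thus (4.5) shows that the infimum is at least $\mu_0$. The reverse inequality follows from $F\subset F^U$. ∎

For polynomial dependence on the index, the terms of (4.5) can be read off from finitely many Taylor coefficients. The point of the next theorem is the bound on their order, which is independent of $X$ and of the way the constraints depend on $x$.

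**Theorem 4.3.** *Suppose that $\mu_0$ is finite and $\mathcal P=\{q_t:t\in T\}$, where $T\subset R^m$ is a polytope. Suppose that $h(x,t)=g_{q_t}(x)$ is a polynomial in $t$ of degree at most $d$ for each $x\in D$. Then (4.5) holds with at most $N$ terms, each of the form*

$$\phi_i(x)=\lambda_i\lim_{s\downarrow0}s^{-r_i}h(x,\gamma_i(s)),\tag{4.6}$$

*where $\lambda_i>0$, $\gamma_i$ is an arc, and*

$$r_i\le\binom{m+1}2d(2d+1)^{m-1}+\tfrac12 .$$

*For every $m\ge1$ and $d\ge4$ there is such a program, linear in one variable, for which any finite representation of this form has some $r_i\ge(d-1)\lfloor d/2\rfloor^{m-1}$.*

**Proof.** Write $\phi_{\gamma,r}(x)=\ell_{\gamma,r}(h(x,\cdot))$; this is a limit constraint. Call $(\gamma,k)$ a *jet* if $k$ is an integer with $0\le k\le\beta$. For a finite set $J$ of jets, put

$$C_J=\{x\in D:\phi_{\gamma,k}(x)\le0\text{ for all }(\gamma,k)\in J\},\qquad V_J=\operatorname{span}\{h(x,\cdot):x\in C_J\}.$$

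The set $C_J$ is convex and contains $F$.

*Step 1: some $J$ has $\inf_{C_J}f=\mu_0$.* Choose $J$ to minimize $\dim V_J$. If $V_J=\{0\}$, then $C_J=F$ and we are done. Otherwise take $K\subset V_J^*$ as in Lemma 2.3, and put $H(x)=h(x,\cdot)$ on $C_J$. Each $\ell H$, $\ell\in K$, is convex.

Suppose there is no Slater point. Theorem 3.1(a) gives $\ell_i\in K$ and $\theta_i>0$ with $\sum_i\theta_i\ell_iH\ge0$ on $C_J$. Adjoin jets representing the $\ell_i$, which exist by Lemma 2.3. On the resulting set all the $\ell_iH$ vanish. Since $\ell_i\ne0$, the dimension of $V_J$ drops, a contradiction.

So Slater points exist, and they lie in $F$. Theorem 3.1(b) gives $f+\sum_i\theta_i\ell_iH\ge\mu_0$ on $C_J$, with $\theta_i\ge0$. Adjoining jets for these $\ell_i$ gives the required set.

*Step 2: at most $N$ jets are needed.* The convex set $\{f<\mu_0\}$ and the finitely many sets $\{\phi_{\gamma,k}\le0\}$ have empty intersection, while the latter all contain $F$. If $\dim D$ is finite, Helly's theorem reduces $J$ to at most $\dim D$ jets.

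The space $W=\operatorname{span}\{h(x,\cdot):x\in D\}$ has the same finite dimension as the span of the $g_q$. In $W$ consider the convex set

$$\{p:p\ge h(x,\cdot)\text{ on }T\text{ for some }x\text{ with }f(x)<\mu_0\}$$

and the convex sets $\{p:\ell_{\gamma,k}(p)\le0\}$, $(\gamma,k)\in J$, which contain $0$. Their intersection is empty exactly when $\inf_{C_J}f=\mu_0$. Helly's theorem reduces $J$ to at most $\dim W$ jets.

*Step 3: the Lagrangian.* Write the remaining jets as $(\gamma_i,k_i)$, and put $C=C_J$. Let $\kappa_i$ be the least $k\le k_i$ for which the coefficient of $s^k$ in $h(x,\gamma_i(s))$ is not identically zero on $C$. If there is none, put $\kappa_i=k_i+1$. Set

$$I=\{i:\kappa_i\le k_i\},\qquad u_i=\phi_{\gamma_i,\kappa_i},\qquad\chi_i=\phi_{\gamma_i,\kappa_i-1/2}.$$

The function $\chi_i$ takes only the values $0$ and $\pm\infty$. Where it is zero, $u_i$ is finite; elsewhere $u_i=\chi_i$. It vanishes on $C$. For $i\notin I$, the condition $\chi_i\le0$ is the same as $\phi_{\gamma_i,k_i}\le0$.

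For $i\in I$, the function $u_i$ is convex, nonpositive and not identically zero on $C$. Averaging gives $z\in C$ with $u_i(z)<0$ for all $i\in I$.

Let $C'=\{x\in D:\chi_i(x)\le0\text{ for all }i\}$. A point of $C'$ at which $u_i<0$ for all $i\in I$ belongs to $C$. If $x\in C'$, then every $u_i(x)<\infty$, so $y=(1-\theta)z+\theta x$ belongs to $C$ for small $\theta>0$. Thus $\chi_i(y)=\chi_i(z)=0$, and convexity excludes $\chi_i(x)=-\infty$. Therefore all $\chi_i$ vanish on $C'$, and all $u_i$ are finite there.

Theorem 3.1(b) now gives $\lambda_i\ge0$ with $f+\sum_{i\in I}\lambda_iu_i\ge\mu_0$ on $C'$. (If $I$ is empty, this holds because $C'=C$.) Take $\phi_i=\lambda_iu_i$ when $i\in I$ and $\lambda_i>0$, and $\phi_i=\chi_i$ otherwise. Off $C'$, some $\phi_i$ is $+\infty$. On $F$, all are nonpositive. Hence (4.5) holds, with orders at most $\beta+\frac12$.

The lower bound is proved in Example 5.3. ∎

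## 5. Examples

**Example 5.1.** Here (1.1) keeps the whole feasible set, whereas (4.1) keeps no constraint. Let $X=C[0,1]$ and $Y=C([0,1]^2)$. Let $S$ be the nonnegative functions and $\mathcal P$ the point evaluations. Fix a continuous $\theta$ with $\theta(0)=0$ and $\theta>0$ on $(0,1]$; it may be nowhere differentiable, or flat at $0$. Consider

$$\text{minimize }-\int_0^1x(\tau)\,d\tau,\quad\text{subject to }\theta(t)(x(\tau)-t)\le0\quad\text{for all }(\tau,t)\in[0,1]^2.$$

Then $F=\{x\le0\}$, $\mu_0=0$, and $\mathcal P^=$ is the edge $t=0$. A compact $Q\subset\mathcal P^<$ lies in some strip $t\ge\delta>0$, so $F^{\mathcal P\setminus Q}=F$.

No $q\in S^+$ is a multiplier on $F^{\mathcal P^=}=X$. Testing at $x=0$ shows that such a $q$ would be carried by the edge $t=0$. Then $qg=0$, while $f$ is unbounded below.

By Corollary 4.2, $\Omega=X$. Dividing by $\theta(t)$ and letting $t\downarrow0$ gives the limit constraints $\phi_\tau(x)=x(\tau)$. The image of Lebesgue measure under $\tau\mapsto\phi_\tau$ satisfies (4.1).

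No finite sum of limit constraints will do. By passing to a subnet, each $\phi_i\in\mathcal L$ has a point $\tau_i$ such that $x(\tau_i)<0$ implies $\phi_i(x)\le0$. Choose $x$ negative at these finitely many points and with positive integral. Then $f(x)+\sum_i\phi_i(x)<0$.

**Example 5.2.** This example shows that $\nu$ cannot always be $\sigma$-finite, and that $N$ is sharp. Let $X=Y=\ell_1(\Gamma)$, with the usual positive cone and with the coordinate functionals as $\mathcal P$. Consider

$$\text{minimize }\sum_{\alpha\in\Gamma}x_\alpha,\quad\text{subject to }-x_\alpha\le0\quad\text{for all }\alpha\in\Gamma.$$

Again $\mu_0=0$ and $\Omega=X$. Every limit constraint is odd, so testing (4.1) at $\pm e_\alpha$ gives $\int\phi(e_\alpha)\,d\nu=-1$. The sets $\{\phi:\phi(e_\alpha)\ne0\}$ therefore have positive measure. They are pairwise disjoint, since the property of being nonzero at no more than one $e_\alpha$ passes to limits. If $\Gamma$ is uncountable, $\nu$ is thus not $\sigma$-finite.

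If $\Gamma$ has $n$ elements, then $N=n$, and each limit constraint is $-\lambda x_\alpha$ for some $\alpha$ and some $0\le\lambda\le\infty$. Fewer than $n$ terms omit some $\alpha$, and the Lagrangian then equals $-1$ at $-e_\alpha$.

**Example 5.3.** We prove the lower bound in Theorem 4.3. Let $d\ge4$, $k=\lfloor d/2\rfloor$ and $T=[0,1]^m$. Let $Y$ be the polynomials of degree at most $d$, and $S$ those which are nonnegative on $T$. Minimize $-x$ over $x\in R$, subject to

$$h(x,t)=x\,t_1^{d-1}-t_1^d-\sum_{i=1}^{m-1}(t_i-t_{i+1}^k)^2\le0\quad\text{for all }t\in T.$$

Such chains of powers are familiar from lower bounds for Łojasiewicz exponents (see e.g. [15]).

Every $x\le0$ is feasible. Any $x>0$ violates the constraint at a point with $0<t_1<x$ and $t_i=t_{i+1}^k$ for all $i$. Thus $\mu_0=0$.

Suppose that finitely many terms (4.6) satisfy (4.5). For each $x>0$, one of them is positive. They are nondecreasing in $x$, so a single $\phi_{\gamma,r}$ is positive for all $x>0$. Hence $h(x,\gamma(0))\ge0$ for all $x>0$. Letting $x\downarrow0$ gives $\gamma(0)=0$.

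Let $n_i\ge1$ be the order of vanishing of the $i$th coordinate $t_i(s)$ of $\gamma(s)$. For small $s>0$,

$$0<h(1,\gamma(s))\le t_1(s)^{d-1}.$$

Since $\phi_{\gamma,r}(1)>0$, it follows that $n_1$ is finite and $r\ge(d-1)n_1$. Positivity of $h(1,\gamma(s))$ also gives

$$|t_i(s)-t_{i+1}(s)^k|\le t_1(s)^{(d-1)/2}=o(t_1(s)).$$

By induction on $i$, we get $n_i\le n_1$ and $n_i=kn_{i+1}$. Therefore $n_1\ge k^{m-1}$ and

$$r\ge(d-1)\lfloor d/2\rfloor^{m-1}.$$

For fixed $m$, the two bounds in Theorem 4.3 thus have the same growth $d^m$. We do not determine the best constant.
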